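# Min–Max Duality of Formal Explanations for Linear Temporal Logic over Finite Traces

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a trace violates an $\mathsf{LTL}_f$ formula, its abductive explanations (AXps) and contrastive explanations (CXps) are the minimal hitting sets of each other. We determine how far this duality can be strengthened to a min–max theorem. Let the formula have alphabet $\mathcal A$ and a model of the same length as the trace, and let $t$ of its subformulas be Until formulas or operands of Next. The size of a smallest AXp is at most $|\mathcal A|\,4^{t+o(t)}$ times the largest number of disjoint CXps. The size of a smallest CXp is $O(|\mathcal A|\,8^t)$ times the largest number of disjoint AXps. Neither factor depends on the trace length, and we construct formulas of polynomial size showing that neither base can be lowered. For nondeterministic automata with $q$ states and whole letters as features, the optimal factors are $q^{2+o(1)}$ and $\Theta(q^3)$. Exponential factors are already necessary for Declare models.

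## 1 Introduction

Linear Temporal Logic over Finite Traces ($\mathsf{LTL}_f$) (De Giacomo and Vardi 2013) is a standard language for requirements on finite executions. Fionda, Ielo, and Ricca (2026) explain a violated requirement by sets of time-indexed observations. An AXp is a minimal set whose *locking* makes the violation unavoidable. A CXp is a minimal set whose *unlocking* permits a repair. They show that the two families are related by hitting-set duality, and use this to enumerate them.

Consider $\mathsf G(\mathit{alarm}\to\mathsf X\,\mathit{stop})$ on a trace with no stops and three alarms, none at the last instant. There are three disjoint AXps, one per alarm, so every repair needs three changes. Three changes also suffice. Likewise, there are two disjoint CXps (remove the alarms, or add the stops), and the smallest AXp has size two. In this example, disjoint explanations of one kind certify that an explanation of the other kind is smallest.

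Such certificates remain valid when enumeration is interrupted, which happens on about 70% of the instances of Fionda, Ielo, and Ricca. For general classifiers they can be useless. For majority on $2m-1$ bits at the all-zero input, every explanation has size $m$ and no two are disjoint. We ask how good the certificates are for a temporal formula on an arbitrarily long trace. The table gives the worst-case ratios.

| Ratio | Automata, $q$ states | $\mathsf{LTL}_f$, upper bound | $\mathsf{LTL}_f$, lower bound |
|---|---|---|---|
| smallest AXp / disjoint CXps | $q^{2+o(1)}$ | $\lvert\mathcal A\rvert\,4^{t+o(t)}$ | $\Omega(4^t)$ |
| smallest CXp / disjoint AXps | $\Theta(q^3)$ | $O(\lvert\mathcal A\rvert\,8^t)$ | $\Omega(8^t)$ |

We make three contributions: *(i)* we prove the upper bounds for every violating trace, provided the formula has a model of that length; *(ii)* we construct matching examples, with $O(t^2)$ propositions and formulas of size polynomial in $t$; *(iii)* we show that both ratios can be exponential in the size of a Declare model. Thus the two directions of a symmetric duality have different optimal factors. All results are unconditional.

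## 2 Related Work

**Formal Explanations.** Hitting-set duality goes back to Reiter (1987), and was established for classifiers by Ignatiev et al. (2020). Disjoint cores are a standard source of lower bounds in MaxSAT solving (Davies and Bacchus 2011). We take our definitions from Fionda, Ielo, and Ricca (2026) for formulas, and from Cuartas Granada, Ignatiev, and Stuckey (2026) for automata. Frenkel and Rutman Moshe (2026) treat reactive systems. These last three works study how to define and compute explanations.

**Query Complexity & Property Testing.** The size of a smallest AXp is the certificate complexity at an input. The number of disjoint CXps is the block sensitivity at that input (Nisan 1991). The result closest to our first bound is by Aaronson, Grier, and Schaeffer (2019): for a regular language, the *maxima* of these measures over inputs are both bounded or both linear. We compare them on each individual input, and determine the exponent of $q$.

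Our second bound is close to a principle used in property testing, namely that a word far from a regular language contains many factors witnessing this (Alon et al. 2001; Bathie, Fijalkow, and Mascle 2025). Here our contribution is the optimal factor, valid at every distance.

**Ingredients of the Examples.** We combine three known objects: the grid quorums of Cheung, Ammar, and Ahamad (1992), the slowly mixing graph of Wielandt (1950), and intersecting codes (Cohen and Lempel 1985).

## 3 AXp and CXp for $\mathsf{LTL}_f$

Formulas are built from propositions in $\mathcal A$ with $\neg$, $\wedge$, strong Next $\mathsf X$, and Until $\mathsf U$. The operators $\mathsf F$ and $\mathsf G$ are the usual abbreviations. The *temporal width* $t(\varphi)$ is the number of distinct subformulas that are Until formulas or operands of $\mathsf X$. A subformula that is both counts once.

**Explanation problem.** For a trace $\pi\in(2^{\mathcal A})^n$, the set $\mathsf L(\pi)$ contains the literal $a_i$ if $a\in\pi(i)$, and $\neg a_i$ otherwise. An *explanation problem* is a pair $(\pi,\varphi)$ such that $\pi\not\models\varphi$ and $\varphi$ has a model of length $n$. Compliance is explained by negating $\varphi$.

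**Definition 1.** A set $E\subseteq\mathsf L(\pi)$ is a *weak AXp* (WAXp) if no model of length $n$ satisfies all literals of $E$. It is a *weak CXp* (WCXp) if some model of length $n$ satisfies all literals of $\mathsf L(\pi)\setminus E$. AXps and CXps are the inclusion-minimal such sets.

**Definition 2.** We write $\sigma_A,\sigma_C$ for the smallest sizes of an AXp and of a CXp. We write $\nu_A,\nu_C$ for the largest numbers of pairwise disjoint AXps and CXps.

All four numbers are positive, and they are unchanged if weak explanations are allowed. Every WAXp meets every WCXp, so
$$\nu_C\le\sigma_A\qquad\text{and}\qquad\nu_A\le\sigma_C .$$
Our goal is to reverse these inequalities.

## 4 Explanations for Automata

The same definitions apply to any language if we lock whole positions instead of literals. We call these explanations *positional*. For automata, explanations are always positional.

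**Notation.** Let $\mathcal N$ be a nondeterministic automaton with state set $Q$, $|Q|=q$, initial states $I$, and final states $F$. Suppose it rejects $w=w_0\cdots w_{n-1}$ but accepts some word of length $n$. Let $\Gamma$ be its transition graph with the labels forgotten.

A *partial run* is a walk $r_0,\dots,r_\tau$ in $\Gamma$ with $r_0\in I$ and $\tau\le n$. It is a *run* if $\tau=n$ and $r_n\in F$. Step $i$ is *free* if $w_i$ labels the edge $r_i\to r_{i+1}$, and *paid* otherwise. The set of paid steps is the *support*. A partial run *avoids* $X$ if its support is disjoint from $X$.

Thus a set is a WCXp iff it contains the support of a run, and a WAXp iff no run avoids it.

**Fact 1** (Wielandt 1950; Schwarz 1970). For every Boolean $q\times q$ matrix $M$, the sequence of powers $M^\ell$ is periodic from $\ell=(q-1)^2+1$ on. In particular, if $M$ is primitive, all entries of $M^\ell$ are $1$ for $\ell\ge q^2$.

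**Lemma 1.** The models of a formula of temporal width $t$ are recognized by an automaton with $2^{t+1}+1$ states.

*Proof.* The values of all subformulas at instant $i$ are determined by $\pi(i)$ together with either the values of the $t$ counted subformulas at $i+1$, or the fact that $i$ is last. A deterministic automaton reading backwards can therefore store these $t$ values and that of $\varphi$. It needs one further state to start in. Reverse this automaton. ∎

## 5 Smallest CXps and Disjoint AXps

**Proposition 1.** For an automaton with $q$ states, $\sigma_C\le 6q^3\nu_A$.

*Proof.* Let $M$ be the adjacency matrix of $\Gamma$, and put $T=q^2$ and $K=\nu_A+1$. We may assume $n>T$. For $R\subseteq Q$, write $RM^\ell$ for the states reached from $R$ in $\ell$ steps, and $Rw[i,j)$ for those reached by reading $w_i\cdots w_{j-1}$.

Order $\mathcal P=\{RM^T:R\subseteq Q\}$ by inclusion. The map $R\mapsto RM$ is monotone on $\mathcal P$, and by Fact 1 some positive power of it is the identity there. It is therefore an order automorphism. So it preserves the *height* of $R$, the length of a longest strictly descending chain from $R$ in $\mathcal P$. Heights lie between $0$ and $q$.

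We build pairwise disjoint sets $X_1,\dots,X_K\subseteq[0,\tau)$ and a set $Y$, for increasing $\tau$. Let $R_k$ be the set of states reached at time $\tau$ by partial runs avoiding $X_k$. We maintain two invariants:

- Each $R_k$ belongs to $\mathcal P$.
- Each state of each $R_k$ is reached at time $\tau$ by a partial run with support in $Y$.

Initially $\tau=T$, $Y=[0,T)$, and all $X_k$ are empty. In each round, find the least $j\in[\tau,n-T]$ such that, for some $k$,
$$R_k\,w[\tau,j)\,M^T\subsetneq R_kM^{j-\tau+T}.$$
Necessarily $j>\tau$. Add $[\tau,j)$ to $X_k$ for one such $k$, add $[j-1,j+T)$ to $Y$, and move to time $j+T$.

The first invariant is clearly preserved. By minimality of $j$, every index $l$ satisfies
$$R_l\,w[\tau,j-1)\,M^{T+1}=R_lM^{j-\tau+T}.$$
This set contains the new $R_l$, so the second invariant is preserved too. The height of $R_k$ drops and the other heights are unchanged. Hence there are at most $qK$ rounds.

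When no $j$ exists, add $[n-T,n)$ to $Y$. Every state of every $R_kM^{n-\tau}$ is now reached at time $n$ with support in $Y$. This is immediate if $\tau>n-T$, and otherwise follows from the failure of $j=n-T$.

Since $K>\nu_A$, some $X_k$ is not a WAXp, so $R_kM^{n-\tau}$ meets $F$. Hence $Y$ is a WCXp, and $|Y|\le 2T+qK(T+1)\le6q^3\nu_A$. ∎

## 6 Smallest AXps and Disjoint CXps

Let $D(q)$ be the largest number of divisors of an integer in $\{1,\dots,q\}$. The classical divisor bound gives $D(q)=q^{o(1)}$.

**Proposition 2.** For an automaton with $q$ states, $\sigma_A\le192\,q^2D(q)\,\nu_C$.

The proof rests on the following move. Several partial runs travelling along one stretch of free steps can cross to another stretch one at a time, paying in disjoint intervals. We lock a small set such that any run avoiding it can be joined by $\nu_C+1$ partial runs in this way.

### 6.1 Cones

We first bound the time needed for one crossing. If $\Gamma$ is acyclic, then $n<q$ and Proposition 2 is trivial, so assume it has a cycle.

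The *period* $p$ of a strongly connected component with a cycle is the gcd of its cycle lengths. All walks between two given states of the component have the same length modulo $p$. Each of its states has closed walks of all sufficiently large lengths divisible by $p$.

A *node* is a pair $(v,i)\in Q\times\mathbb Z$. Its *predecessors* are the nodes $(u,i-1)$ with $u\to v$ in $\Gamma$, and it is *cyclic* if $v$ lies on a cycle. A walk from $(u,i)$ to $(v,j)$ is a walk from $u$ to $v$ of length $j-i$. A set of nodes is *closed* if it contains all predecessors of its nodes and is invariant under shifting time by $\pm q!$.

For a cyclic node $z=(v,j)$ whose component has period $p$, define
$$\mathsf{Anc}(z)=\{(u,i):\text{some walk from $u$ to $v$ has length}\equiv j-i \pmod p\}.$$
This is the least closed set containing $z$. Indeed, it is closed, and padding with closed walks at $v$ leads from any of its nodes to a shift of $z$ by a multiple of $q!$.

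**Definition 3.** Let $v$ lie in a component with $s$ states and period $p$, let $g$ divide $p$, and let $j\in\mathbb Z$. The corresponding *cone* is the closed set
$$C=\bigcap_{j'\equiv j\ (\mathrm{mod}\ g)}\mathsf{Anc}(v,j').$$
Its *weight* $\omega(C)$ is the least power of two that is at least $4qs/g$. Cones from different components or different $g$ are regarded as different.

Every weight is at least $4q$, and $\mathsf{Anc}(z)$ is itself a cone, with $g=p$. If a walk of length $\ell$ leads from $v$ to $v'$ in the same component, then $\mathsf{Anc}(v,j)=\mathsf{Anc}(v',j+\ell)$. So each component and divisor $g$ give at most $g$ cones. The total weight of all cones is therefore
$$W\le 8q^2D(q).$$

**Lemma 2.** Let $z=(v,j)$ be cyclic and let $y=(u,i)\in\mathsf{Anc}(z)$. There is a cone $C$ with $y\in C\subseteq\mathsf{Anc}(z)$ such that, if $j-i\ge\omega(C)$, there is a walk from $y$ to $z$.

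*Proof.* Let $s$ and $p$ be the size and period of the component of $v$. Take a walk from $u$ to $v$ of length congruent to $j-i$ modulo $p$. Let $\Gamma'$ consist of this walk and all components it meets. Let $g$ be the gcd of the cycle lengths in $\Gamma'$, so $g$ divides $p$.

Inserting closed walks changes the length of our walk by any desired multiple of $g$ modulo $p$. Hence $y$ lies in the cone $C$ defined by $v,g,j$, and $C\subseteq\mathsf{Anc}(z)$.

The components of $\Gamma'$ form a chain joined by single edges. So all walks in $\Gamma'$ from $u$ to a given state have the same length modulo $g$. At most $qp/g$ pairs (state, length modulo $p$) are therefore reachable from $(u,0)$. Consequently some walk from $u$ to $v$ has the required length modulo $p$ and fewer than $qp/g\le qs/g$ edges.

It remains to pad this walk. One of the $p$ cyclic classes of the component of $v$ has at most $s/p$ states, and walks of length $p$ define a primitive graph on that class. A round trip from $v$ to the class takes at most $2s$ steps. By Fact 1, every multiple of $p$ that is at least $s^2/p+2s$ is the length of a closed walk at $v$. Since $s^2/p+2s\le3qs/g$, the padding exists whenever $j-i\ge4qs/g$. ∎

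### 6.2 Choosing the Locks

Put $K=\nu_C+1$ and start with $X=\emptyset$. For $\tau=0,\dots,n$, repeat the following for as long as possible. Choose a cone $C$, not yet retired, such that no partial run avoiding $X\cup[\tau-6K\omega(C),\tau)$ ends in $C$ at time $\tau$. Add the nonnegative positions of this window to $X$, and *retire* $C$ at time $\tau$.

Let $X_\tau$ be the value of $X$ after stage $\tau$. Call $C$ *active at $\tau$* if it has not been retired by the end of that stage. The construction has two properties.

1. If $C$ is active at $\tau$, some partial run avoiding $X_\tau\cup[\tau-6K\omega(C),\tau)$ ends in $C$ at time $\tau$.
2. If a partial run avoiding $X_\tau$ visits $C$ at a time at least $\tau$, then $C$ is active at $\tau$. Indeed, $C$ is closed, so it contains all earlier nodes of the partial run.

Call a node *good* if $K$ partial runs with pairwise disjoint supports end in it. These runs may coincide when their supports are empty. A partial run is *settled from time $b$* if its node at time $b$ is good and all its steps from $b$ on are free. It is then settled from every later time as well.

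**Lemma 3.** The following hold for every $\tau\le n$.

(a) Let $r$ be a partial run that ends at time $\tau$ and avoids $X_\tau$. Suppose its last paid step is $a-1$, where $\tau-a\ge q$. Then there are a cyclic node $z$ of $r$ and a cone $H\subseteq\mathsf{Anc}(z)$ such that either

- $\tau-a<6K\omega(H)$ and $H$ is active at $\tau$, or
- $\tau-a\ge6K\omega(H)$ and $r$ is settled from time $a+4K\omega(H)$.

(b) If $C$ is active at $\tau$, some partial run avoiding $X_\tau$ ends in $C$ at time $\tau$ and is settled from time $\max(0,\tau-2K\omega(C))$.

*Proof.* We use induction on $\tau$.

(a) Call a cone *live* if it is active at $a-1$. A live cone $H$ is active at every time $b\le\tau$ with $b<a+6K\omega(H)$. Otherwise its window would contain $a-1$, where $r$ pays.

For a cyclic node $z$ of $r$ at time at least $a$, let $f(z)$ be the largest weight of a live cone contained in $\mathsf{Anc}(z)$. This is defined because $\mathsf{Anc}(z)$ is live by property 2. Let $h\ge q$ be the least power of two such that $f(z)\le h$ for all cyclic nodes of $r$ with time in $[a,a+4Kh]$.

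Any $q+1$ consecutive nodes of $r$ include a cyclic one, so $h\ge4q$. By minimality, the condition fails for $h/2$. Hence some cyclic node $z$ with time in $[a,a+2Kh]$ has $f(z)=h$. Choose a live cone $H\subseteq\mathsf{Anc}(z)$ of weight $h$. If $\tau-a<6Kh$, then $H$ is active at $\tau$ and we are done.

Otherwise put $b=a+4Kh<\tau$. The cone $H$ is active at $b$. By (b) at time $b$, some partial run $r'$ avoids $X_b$, ends in $H$ at time $b$, and is settled from time $a+2Kh$.

For $k=0,\dots,K-1$, let $y_k$ be the node of $r'$ at time $i_k=a+2Kh+2kh$. Choose a cyclic node $z_k$ of $r$ at a time $j_k\in[i_k+h,i_k+2h]$. Since $H$ is closed and $z$ precedes $z_k$ on $r$,
$$y_k\in H\subseteq\mathsf{Anc}(z)\subseteq\mathsf{Anc}(z_k).$$
The cone given by Lemma 2 for $y_k$ and $z_k$ is live, by property 2 applied to $r'$. Its weight is thus at most $f(z_k)\le h\le j_k-i_k$. So there is a walk from $y_k$ to $z_k$.

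Take $K$ partial runs with disjoint supports that end at the node of $r'$ at time $a+2Kh$. Extend the $k$-th along $r'$ to $y_k$, then to $z_k$, and then along $r$ to time $b$. Its new paid steps lie in $[i_k,j_k)$, and these intervals are disjoint. Hence $r$ is settled from time $b$.

(b) For fixed $\tau$, we use downward induction on $\omega(C)$. Take $r$ from property 1. If it never pays, it is settled from time $0$. Otherwise its last paid step $a-1$ satisfies $\tau-a\ge6K\omega(C)$, and (a) supplies $z$ and $H$.

In the first case of (a), we have $\omega(H)>\omega(C)$ and $H$ is active at $\tau$. Also $H\subseteq\mathsf{Anc}(z)\subseteq C$, because $C$ is closed and contains the end of $r$. The partial run given by (b) for $H$ therefore works for $C$.

In the second case, $\tau-a\ge6K\max(\omega(H),\omega(C))$. Thus $a+4K\omega(H)\le\tau-2K\omega(C)$, and $r$ itself works. ∎

*Proof of Proposition 2.* Let $X^*$ consist of $X_n$ and all positions in $[n-6KW,n)$. Then $|X^*|\le12KW\le192\,q^2D(q)\,\nu_C$.

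Suppose a run avoids $X^*$. It pays somewhere, since $w$ is rejected, and its last paid step $a-1$ satisfies $n-a\ge6KW$. The second case of Lemma 3(a) applies, so the last node of the run is good. This gives $K>\nu_C$ disjoint WCXps, a contradiction. Hence $X^*$ is a WAXp. ∎

Both propositions carry over to temporal literals.

**Corollary 1 (Min–max duality).** Every explanation problem $(\pi,\varphi)$ with $t=t(\varphi)$ satisfies
$$\nu_C\le\sigma_A\le O\big(|\mathcal A|\,4^tD(2^{t+2})\big)\,\nu_C,\qquad \nu_A\le\sigma_C\le O\big(|\mathcal A|\,8^t\big)\,\nu_A,$$
with absolute implied constants.

*Proof.* Apply Propositions 1 and 2 to the automaton of Lemma 1. Replace each position by its $|\mathcal A|$ literals. This turns positional weak explanations into weak explanations, and preserves disjointness. ∎

## 7 Lower Bounds

Our examples start from a grid. It also shows that Corollary 1 needs every observation to be changeable.

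**Example 1.** Take a trace with $m$ rows of $m$ instants each, with $x$ false everywhere. Propositions $s$ and $e$ mark the start and end of each row. Suppose, for this example only, that $s$ and $e$ cannot be changed and are not counted in explanations. Put
$$\psi_1=\mathsf G(s\to(\neg e\ \mathsf U\ x)),\qquad\psi_2=\mathsf F(s\wedge(x\ \mathsf U\ (x\wedge e))).$$
A repair for $\psi_1\wedge\psi_2$ touches every row and fills one. Any two such sets meet, so $\nu_C=1$, while $\sigma_A=m$. Dually, $\psi_1\vee\psi_2$ has $\nu_A=1$ and $\sigma_C=m$.

Under Definition 1, a repair can instead create a short row. We prevent this with a clock that is slow to adjust.

### 7.1 Automata

Let $m=2^k\ge2$. The *dial* is the graph on $\mathbb Z_{2m}$ with edges $x\to x+1$ and one shortcut $0\to2$. A walk that is at $x$ at time $i$ has *phase* $x-i\bmod 2m$. A *row* is an interval of $2m^2$ positions.

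**Lemma 4.** Changing the phase by $m$ takes at least $m^2$ steps. From any vertex, it can be done within one row.

*Proof.* Only the shortcut changes the phase, and it adds one. Consecutive uses are at least $2m-1$ steps apart, so $m$ uses need at least $(m-1)(2m-1)+1\ge m^2$ steps. Conversely, walking to $0$ and taking the shortcut $m$ times needs at most $m(2m-1)+1\le2m^2$ steps. ∎

The automaton $\mathcal N_m$ has $16m$ states $(\kappa,\beta,\gamma,x)$, where $\kappa\in\{\mathit{clock},\mathit{lane}\}$, $\beta,\gamma\in\{0,1\}$, and $x\in\mathbb Z_{2m}$. All states are initial and final. An edge preserves $\kappa$ and may change $\beta,\gamma$ arbitrarily. It moves $x$ along a dial edge in clock states, and preserves $x$ in lane states.

A letter is a tuple $(c,e,S,S')$ with $c,e\in\mathbb Z_{2m}$ and $S,S'\subseteq\{0,1\}^2$. It labels

- the edge $(\mathit{clock},\beta,\gamma,c+\beta m)\to(\mathit{clock},\beta,\gamma,c+\beta m+1)$ whenever $(\beta,\gamma)\in S$;
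- the loop at $(\mathit{lane},\beta,\gamma,x)$ whenever $([x=e],\gamma)\in S'$, where $[x=e]$ is $1$ if $x=e$ and $0$ otherwise.

One further letter, absent from our words, labels all edges. Our words have $c=i\bmod 2m$ at position $i$, so a free clock step has phase $\beta m$. By Lemma 4:

$(\ast)$ Between two free steps of a clock run with different values of $\beta$, there are $m^2$ consecutive paid steps.

**Proposition 3.** For $\mathcal N_m$ there are

1. a rejected word with $\nu_C=1$ and $\sigma_A\ge m^2/2$;
2. a rejected word with $\nu_A=1$ and $\sigma_C\ge m^3$.

*Proof.* (1) Put $\rho=m^2/2$. The word consists of guard $0$, then $\rho$ rows, then guard $1$. Each guard has $m^2$ positions. Everywhere $S'=\emptyset$. The set $S$ imposes just two restrictions: $\beta=g$ in guard $g$, and $\gamma=j\bmod2$ at position $j\rho$.

Lane runs pay everywhere. A clock run pays throughout a guard or takes a free step in both guards. By $(\ast)$, every support therefore contains $2\rho$ consecutive positions, and hence an interval $[j\rho,(j+1)\rho]$. Every support also meets every such interval of positions, because free steps preserve $\gamma$. Any two supports intersect, so $\nu_C=1$.

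Now let $|X|<\rho$. Some row is disjoint from $X$, and each block $[j\rho,(j+1)\rho)$ has a position outside $X$. Start a clock run with $\beta=\gamma=x=0$. Toggle $\gamma$ at one such position per block. In the untouched row, change to phase $m$ and $\beta=1$. This run avoids $X$, so $\sigma_A\ge\rho$. Note that its last state does not depend on $X$.

(2) The word consists of guards $0,\dots,2m$, with epoch $e$ between guards $e$ and $e+1$. A guard has $m^3$ positions, and an epoch has $2m^3$ rows, numbered from $0$. Letters of epoch $e$ have $e$ as their second field. The sets $S,S'$ are full, with two exceptions:

- In guard $g$, the set $S$ requires $\beta=g\bmod2$.
- At the first position of row $j$ of epoch $e$, the set $S'$ requires $\gamma=j\bmod2$ of lane states with $x=e$.

A run in lane $e$ pays in any two consecutive rows of epoch $e$, hence at least $m^3$ times. A clock run pays throughout some guard or takes a free step in every guard. In the latter case it pays at least $2m\cdot m^2$ times by $(\ast)$. Thus $\sigma_C\ge m^3$.

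Let $X$ be a WAXp. Then $X$ *contains a whole row of every epoch*. Otherwise, in some epoch $e$, every row has a position outside $X$. A run in lane $e$ that starts with $\gamma=0$ and toggles it at one such position per row would avoid $X$.

Also, $X$ *meets every row of some epoch*. Otherwise every epoch has a row disjoint from $X$. A clock run that switches phase and $\beta$ in one such row per epoch would avoid $X$.

The first property for one WAXp and the second for another show that the two intersect. So $\nu_A=1$. ∎

### 7.2 Formulas

We now realize these examples with temporal width $\log_2 m+O(1)$. We must also prevent disjoint sets of literals from sharing an instant.

**Proposition 4.** For every $k\ge1$ there are two explanation problems whose formulas have temporal width at most $k+7$, $O(k^2)$ propositions, and size polynomial in $k$, such that

1. the first has $\nu_C=1$ and $\sigma_A\ge4^k/2$;
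2. the second has $\nu_A\le2$ and $\sigma_C\ge8^k$.

*Proof.* [Simulation.] Let $m=2^k$. The *content* of an instant consists of $B=O(k)$ propositions. They give, in binary, a letter $(c,e,S,S')$, a flag $o$, and a state $y$ of $\mathcal N_m$.

We define $k+4$ formulas $r_j$ whose values at an instant spell a state. For the three bits $\kappa,\beta,\gamma$, put
$$r_j=\neg o\ \mathsf U\ (o\wedge y_j).$$
Let $\mathit{load}$ say that $o$ holds or that the computed $\kappa$ is $\mathit{clock}$. Let $z$ be the $x$-field of $y$ if $o$ holds, and otherwise $c+\beta m$ for the computed $\beta$. For the $k+1$ bits of $x$, put
$$r_j=\neg\mathit{load}\ \mathsf U\ (\mathit{load}\wedge z_j).$$
Define $\varphi_0=\mathsf G(\mathsf X\top\to\mathit{step})$. Here $\mathit{step}$ says that the states spelled by the $r_j$ and by the $\mathsf Xr_j$ form an edge, and that the current letter labels this edge unless $o$ holds. Only increments and equality tests are needed, so the size is polynomial in $k$. The temporal width is $k+6$.

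Given a word $w$ of length $n$ and a state $f$, let $\pi$ list the letters of $w$ with $o$ false. Append an instant $n$ with $o$ true and $y=f$. The *extended support* of a run is its support, with $n$ added if the run does not end in $f$. We claim that a set is a positional WCXp of $(\pi,\varphi_0)$ iff it contains an extended support.

$(\rightarrow)$ The states computed on a model form a run. This run is free wherever the model agrees with $\pi$, and it ends in $f$ if instant $n$ is unchanged.

$(\leftarrow)$ At each instant of the extended support, set $o$ and write the state of the run into $y$. A free step preserves $\kappa,\beta,\gamma$. It preserves $x$ in a lane, and starts from $x=c+\beta m$ in the clock. By backward induction, the formulas $r_j$ compute the given run, so the new trace is a model.

For the first word of Proposition 3, let $f$ be the common last state noted in its proof. The positional values then satisfy $\nu_C=1$ and $\sigma_A\ge m^2/2$. For the second word, take any $f$. Then $\sigma_C\ge m^3$. Also $\nu_A\le2$, since a positional WAXp not containing $n$ is a WAXp for $w$.

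[From instants to literals.] View contents as vectors in $\mathbb F_2^B$, with unit vectors $\mathbf e_i$. Let $V$ be the set of vectors with one or two nonzero entries. We use the following property.

$(\ast\ast)$ For all nonzero $u,u'$, some $v\in V$ has $v\cdot u=v\cdot u'=1$.

Indeed, if $u_i=1$ and $u'_j=1$, one of $\mathbf e_i$, $\mathbf e_j$, $\mathbf e_i+\mathbf e_j$ works. Both problems use the propositions $p_v$ for $v\in V$.

(1) Represent content $u$ by $p_v=v\cdot u$. In $\varphi_0$, read coordinate $i$ from $p_{\mathbf e_i}$, and add the conjunct
$$\mathsf G\bigwedge_{i<j}\big(p_{\mathbf e_i+\mathbf e_j}\leftrightarrow(p_{\mathbf e_i}\oplus p_{\mathbf e_j})\big).$$
Any two models of length $n+1$ differ from $\pi$ at a common instant. By $(\ast\ast)$ they flip a common literal there, so $\nu_C=1$. The instants touched by a WAXp form a positional WAXp, so $\sigma_A\ge m^2/2$.

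(2) Define the content of an instant as the sum of all $v$ with $p_v$ true, and represent $\pi$ accordingly. Substitute the corresponding parities into $\varphi_0$. Each has a formula of size $O(B^2)$. A repair changes at least $m^3$ instants, so $\sigma_C\ge m^3$.

For a WAXp $E$, let $X(E)$ be the set of instants at which the vectors left unlocked by $E$ do not span $\mathbb F_2^B$. At all other instants every content can be produced without changing a literal of $E$. Hence $X(E)$ is a positional WAXp.

Suppose $X(E)$ and $X(E')$ share an instant. There, choose nonzero $u,u'$ orthogonal to the unlocked vectors of $E,E'$, respectively. The vector given by $(\ast\ast)$ is locked in both $E$ and $E'$. Thus disjoint WAXps give disjoint positional WAXps, and $\nu_A\le2$. ∎

**Corollary 2.** No bound $\sigma_A\le\mathrm{poly}(|\varphi|)\,c^{t(\varphi)}\nu_C$ holds for all explanation problems with $c<4$. No bound $\sigma_C\le\mathrm{poly}(|\varphi|)\,c^{t(\varphi)}\nu_A$ holds for all of them with $c<8$.

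## 8 Declare

The benchmark of Fionda, Ielo, and Ricca consists of Declare models (van der Aalst, Pesic, and Schonenberg 2009), which are conjunctions of constraints from a fixed finite list of templates. The negation of a model with $N$ constraints has an automaton with $O(N)$ states, obtained as a disjoint union. For compliant traces, Propositions 1 and 2 therefore give polynomial factors.

For violations the factors can be exponential. As in the rest of the paper, an instant may carry any set of activities.

**Proposition 5.** For every $k\ge1$ there are a Declare model with $6k+1$ constraints and a violating trace such that $\sigma_A,\sigma_C\ge2^k$, $\nu_C\le8$, and $\nu_A\le12k+8$.

*Proof.* Use the $3k+2$ activities $a_0,\dots,a_k$, $d$, and $b_j,c_j$ for $0\le j<k$. Take the Existence constraint $\mathsf Fa_0$. For each $j<k$, add the following Alternate Response, Chain Response, and Not Chain Response constraints:
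$$\begin{array}{ll}
\mathsf G(a_j\to\mathsf X(\neg a_j\ \mathsf U\ b_j)), & \mathsf G(a_j\to\mathsf X(\neg a_j\ \mathsf U\ c_j)),\\
\mathsf G(b_j\to\mathsf Xa_{j+1}), & \mathsf G(c_j\to\mathsf Xa_{j+1}),\\
\mathsf G(b_j\to\mathsf Xd), & \mathsf G(c_j\to\neg\mathsf Xd).
\end{array}$$
The trace consists of $n=2^{k+3}$ empty states.

In a model, the first line makes each of $b_j,c_j$ occur at least as often as $a_j$. The third line prevents them from occurring together. By the second line, $a_{j+1}$ occurs at least twice as often as $a_j$. Every CXp thus contains at least $2^k$ literals of $a_k$, which gives $\sigma_C\ge2^k$ and $\nu_C\le8$.

Define sequences of bracketed pieces by letting $U_k$ be empty and
$$U_j=[\{b_j\}\{a_{j+1},d\}]\;U_{j+1}\;[\{c_j\}\{a_{j+1}\}]\;U_{j+1}.$$
The sequence $[\{a_0\}\,\emptyset]\,U_0$ is a model with fewer than $2^{k+1}$ pieces, each of length two. It remains a model when empty states are inserted around the pieces.

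Divide the trace into $2^{k+2}$ slots of length two. A set of fewer than $2^{k+1}$ literals leaves enough untouched slots for all the pieces, so it is not a WAXp. Hence $\sigma_A\ge2^{k+1}$ and $\nu_A\le(3k+2)n/2^{k+1}=12k+8$. ∎

## 9 Conclusion

Hitting-set duality for $\mathsf{LTL}_f$ extends to a min–max theorem whose factors are independent of the trace. In terms of temporal width, the optimal base is $4$ for smallest AXps and $8$ for smallest CXps. Exponential factors are needed even for Declare, and no trace-independent factor exists in general once some propositions are declared unchangeable. We leave open whether the subpolynomial term $D(q)$ in Proposition 2 can be removed.
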